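# Minimax-Optimal Guarded Safe Reinforcement Learning from Offline Data with Smooth Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment policy learned from clinical records must respect safety constraints, although the dynamics can be estimated only where records are dense. For $n$ state variables, $m$ action variables and Hölder exponent $\zeta\le1$, the guarded framework of Yan et al. (2025) has a value error bound of order $\Gamma^2N^{-\zeta/(2\zeta+2n+m)}$. Here $N$ is the sample size and $\Gamma$ the effective horizon. We reduce this to
$$\Gamma^2\left(\frac{\log(\Gamma f_{\min}N)}{\Gamma f_{\min}N}\right)^{\zeta/(2\zeta+n+m)},$$
where $f_{\min}$ bounds the data density from below on the in-distribution region. With high probability, the learned policy satisfies every constraint exactly. Rewards and costs need not be smooth, and the in-distribution region is unknown. Matching lower bounds show that the dependence on the sample size, horizon, coverage and safety margin is optimal, including the logarithm. We also treat every $\zeta>1$, where a second regime appears. There our bounds match up to constants for $m\ge3$, and up to logarithms otherwise.

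## 1 Introduction

Offline reinforcement learning (RL) suits medical treatment because it needs no experiments on patients. It faces two risks. A policy can violate physiological constraints, and it can reach out-of-distribution (OOD) state–action pairs where the fitted model is unreliable.

Yan et al. [1] address both risks with $\mathsf{OGSRL}$, which plans in an estimated model under safety constraints and an OOD *guardian*. Their main guarantee [1, Theorem 3] transfers safety and near-optimality to the true system through a value error bound that is uniform over feasible policies [1, Theorem 2]. That bound rests on pointwise estimation of a density in $2n+m$ variables, and no lower bound accompanies it. A later guardian analysis [2] takes a link between model error and data density as a hypothesis.

Sharper results are known in other settings. For finite constrained Markov decision processes (CMDPs), Vaswani et al. [3] obtain near-minimax bounds with a simulator and one constraint. Chen et al. [4] obtain offline bounds within one horizon factor of their lower bound. There are extensions to linear models [5], general function approximation [6] and factored models [7].

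For smooth unconstrained problems, Maran et al. [8] attain the regression exponent using a simulator. They assume a smooth Bellman operator, and their constant is exponential in the horizon. Haußmann et al. [9] find minimax exponents for fitted Q-iteration over Bellman-complete classes of small entropy. Online bounds for kernel-smoothed models still carry the dimension of the next state [10]. In finite models, evaluating all policies at once provably costs an extra factor of the number of states [11]. It is therefore not evident that the exponent in [1] can be improved while keeping its uniformity over policies and constraints.

**Contributions.** (1) We construct a model that evaluates all policies and all bounded rewards at the regression rate in dimension $n+m$, provided the initial density is bounded. (2) We obtain safety and near-optimality at this rate for every initial distribution and every $\zeta>0$. The number of constraints enters logarithmically, and not at all when the initial density is bounded. (3) We prove matching lower bounds. We also show that, from a single initial state, the exponent of [1] is optimal for uniform evaluation, although it is not optimal for safe learning.

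## 2 Problem Statement

**Treatment as a CMDP.** States lie in $\mathcal S\subseteq\mathbb R^n$ and actions in $\mathcal A\subseteq\mathbb R^m$, with $n,m\ge1$. Write $x=(s,a)$ and $d=n+m$. The transition kernel $\mathcal T$ is unknown. As in [1, Section 3.3], the reward $r$, costs $c_1,\dots,c_\ell$, initial law $\rho_0$ and discount $\gamma\in(0,1)$ are given. Rewards and costs are arbitrary Borel functions with values in $[0,1]$. Put $\Gamma=1/(1-\gamma)$.

Let $\Pi$ consist of finite mixtures of Markov policies, where a mixture draws its component at time 0. Policies are universally measurable, so near-optimal actions and policies can be selected [20, Chapters 7 and 9]. For $\diamond:\mathcal S\times\mathcal A\to[0,1]$ and a set $G$, define the normalized value and the *stopped* value
$$J^\pi_\diamond=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t\diamond(x_t),\qquad J^\pi_\diamond[G]=(1-\gamma)\,\mathbb E_\pi\sum_{t<\tau_G}\gamma^t\diamond(x_t),$$
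where $\tau_G=\inf\{t:x_t\notin G\}$. The stopped value increases with $G$ and is at most $J^\pi_\diamond$. The values in [1] are $\Gamma$ times ours. Given thresholds $\bar c_j\in[0,1]$, a policy is *safe* if $J^\pi_{c_j}\le\bar c_j$ for all $j$.

**Offline data.** We observe $N$ independent pairs $(x_i,s_i^+)$, where $x_i$ has density $f_X$ and $s_i^+\sim\mathcal T(\cdot\mid x_i)$. Put $q=\lceil\zeta\rceil-1$. A function is *$(\zeta,L)$-smooth* if its derivatives of order at most $q$ are bounded by $L$, and those of order $q$ are $(\zeta-q)$-Hölder with constant $L$ in the maximum norm.

**Assumption 1.** We have $[0,1]^d\subseteq\mathcal S\times\mathcal A$. There are known $\zeta>0$, $L\ge1$, $f_{\min}>0$, $h_0\in(0,1]$ and unknown sets $\mathcal U_{\rm id}\subseteq\mathcal U_+\subseteq[0,1]^d$ such that every cube $Q\subseteq[0,1]^d$ of side at most $h_0$ satisfies:

1. If $Q$ meets $\mathcal U_{\rm id}$, then $f_X\ge f_{\min}/2$ on $Q$.
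2. If $Q\not\subseteq\mathcal U_+$, then $f_X\le f_{\min}/8$ on $Q$.
3. If $Q\subseteq\mathcal U_+$, then $\mathcal T$ has a $(\zeta,L)$-smooth density $\mathcal T(s^+\mid x)$ on $[0,1]^n\times Q$.

Appendix A derives this from the density assumption of [1]. Nothing is required of the dynamics outside $\mathcal U_+$.

**Goal.** No method can compete with policies whose behavior the data do not reveal. Following the aim of [1], we compare with the best supported policy. After leaving $\mathcal U_{\rm id}$, a comparator earns no reward and pays the maximal cost:
$$\mathrm{OPT}(\xi)=\sup\left\{J^\pi_r[\mathcal U_{\rm id}]:\ \pi\in\Pi,\ J^\pi_{1-c_j}[\mathcal U_{\rm id}]\ge1-\bar c_j+\xi\ \text{ for all }j\right\}.$$
The problem has *margin* $\xi$ if this set of policies is nonempty. If an optimal safe policy stays in $\mathcal U_{\rm id}$, then $\mathrm{OPT}(0)$ is the optimal value of the true CMDP. We seek a safe policy whose reward is close to $\mathrm{OPT}(0)$.

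## 3 Method

Fix $\delta\in(0,1/2]$ and $\epsilon\in(0,1)$ with $\epsilon\le\Gamma h_0^\zeta$. Define
$$N_1=\frac1{f_{\min}\Gamma}\left(\frac\Gamma\epsilon\right)^{2+d/\zeta},\qquad N_2=\frac1{f_{\min}}\left(\frac\Gamma\epsilon\right)^{2+(d-1)/\zeta}.$$
We have $N_2\le N_1$ exactly when $\epsilon\le\Gamma^{1-\zeta}$, which always holds for $\zeta\le1$. Our sample size condition is
$$N\ge C_\star(N_1+N_2)\log\frac{\Gamma}{\epsilon\delta}.\tag{1}$$
The large constant $C_\star$ and the small constant $c_\star$ below depend only on $(n,m,\zeta,L)$.

Set $\epsilon_1=c_\star\epsilon$, $L'=(n+d)^qL$ and $R=\max\{1,4dq^2\}$. Let $h$ be the largest reciprocal of an integer with $L'h^\zeta\le\epsilon_1/\Gamma$, and put
$$\eta=L'h^\zeta,\quad\omega=L'h^{\min\{\zeta,1\}},\quad\lambda=\frac{\epsilon_1}{1+\Gamma\omega},\quad M=Nf_{\min}(h/R)^d,\quad k=\lfloor M/8\rfloor.$$

**Algorithm 1.**

1. Build the guardian set $\widehat{\mathcal U}$ from local counts (Section 3.1).
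2. Fit a kernel $\widehat{\mathcal T}$ on $\widehat{\mathcal U}$ by minimizing the loss (2).
3. If $\rho_0$ has density at most $L$ on $[0,1]^n$, solve problem (3). Otherwise use the first-step procedure of Appendix E.
4. Return the resulting policy, or abstain if there is none.

### 3.1 Constructing the Guardian

Partition $[0,1]^d$ into *cells* of side $h$. Each is the product of a state cell $I$ and an action cell. Split every cell into $R^d$ equal cubes, called *blocks*. Accept a cell if each of its blocks contains at least $M/4$ data points. Let $\widehat{\mathcal U}$ be the union of the accepted cells.

**Theorem 1.** Under Assumption 1, $\mathcal U_{\rm id}\subseteq\widehat{\mathcal U}\subseteq\mathcal U_+$ with probability at least $1-(R/h)^de^{-M/24}$.

The proof is in Appendix B. For each block $b\subseteq\widehat{\mathcal U}$, let $D_b$ index its first $k$ data points. The next $k$ are reserved for the first-step procedure.

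### 3.2 Fitting and Planning under the Guardian

**Candidate kernels.** Let $\mathcal P$ consist of the Borel sub-probability densities $P(\cdot\mid x)$ on $[0,1]^n$, $x\in\widehat{\mathcal U}$, with the following property. On each product of a state cell and an accepted cell, $P$ is uniformly within $\eta$ of a polynomial of degree at most $q$, and has oscillation at most $\omega$. By Taylor's theorem, $\mathcal T\in\mathcal P$ whenever $\widehat{\mathcal U}\subseteq\mathcal U_+$.

Functions of the state are set to zero outside $[0,1]^n$. Write $Pv(x)=\int v(s^+)P(s^+\mid x)\,ds^+$ and $\mathbb V_Pv=P(v^2)-(Pv)^2$.

**Test functions.** Let $\bar v$ be the $L^2([0,1]^n)$ projection of $v$ onto the functions that are polynomials of degree at most $q$ on each state cell. By scaling and equivalence of norms, there is $C_0=C_0(n,q)\ge1$ with
$$\sup_I|\bar v|^2\le C_0^2\,h^{-n}\int_Iv^2.$$
Let $\mathcal V$ be a minimal $\eta$-net, in the supremum norm, of the ball of radius $C_0$ in this space. The net is taken inside the ball.

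**The loss.** For $u\in\mathcal V$, define
$$e_b(P,u)=\frac1k\sum_{i\in D_b}\big(u(s_i^+)-Pu(x_i)\big),\qquad\sigma_b^2(P,u)=\frac1k\sum_{i\in D_b}\mathbb V_Pu(x_i),$$
$$\mathcal L(P)=\max_{u\in\mathcal V}\ h^n\sum_I\ \max_{b\text{ over }I}\Big(|e_b(P,u)|-\lambda\sigma_b^2(P,u)\Big)_+.\tag{2}$$
The inner maximum runs over the blocks of $\widehat{\mathcal U}$ whose states lie in $I$, and is zero if there are none. Choose $\widehat{\mathcal T}\in\mathcal P$ with $\mathcal L(\widehat{\mathcal T})\le\inf_{\mathcal P}\mathcal L+\eta$.

For $\zeta\le1$, blocks are cells and test functions are piecewise constant. The histogram of the transitions in each $D_b$ then has zero loss, so no optimization is needed.

The order of operations in (2) produces the faster rate. A test function has about $h^{-n}$ degrees of freedom, but the same function is used in all $h^{-n}$ state cells. Averaging over those cells cancels its complexity. A bound in total variation allows a different test function in each cell and loses this cancellation.

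**Guarded planning.** Let $\widehat J^\pi_\diamond$ be the normalized value under $\widehat{\mathcal T}$, stopped on leaving $\widehat{\mathcal U}$. Missing transition mass also stops the process. We solve, to accuracy $\epsilon/4$ in the objective,
$$\max_{\pi\in\Pi}\ \widehat J^\pi_r\quad\text{s.t.}\quad\widehat J^\pi_{1-c_j}\ge1-\bar c_j+\epsilon/4\quad\text{for all }j.\tag{3}$$

**Connections to earlier methods.** Stopping at poorly covered pairs follows MOReL [12]. The loss (2) is a variance-corrected minimum-distance criterion [13], related to value-aware model learning [14]. A similar cancellation underlies estimation in the cut norm [15]. We also use the total-variance argument of [16] and norming sets for polynomials [17]. The first-step procedure uses the online approach to many stochastic constraints [18], with signed combinations of samples as in [8].

### 3.3 Finite-Sample Safety and Sub-optimality

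**Value function error.** The first result improves [1, Theorem 2].

**Theorem 2.** Suppose Assumption 1 and (1) hold. With probability at least $1-\delta$, the inclusions of Theorem 1 hold and
$$\big|\widehat J^\pi_\diamond-J^\pi_\diamond[\widehat{\mathcal U}]\big|\le\epsilon/4$$
simultaneously for all $\pi\in\Pi$, all Borel $\diamond:\mathcal S\times\mathcal A\to[0,1]$, and all initial laws with density at most $L$ on $[0,1]^n$.

The proof is in Appendix C. For the unstopped value, it follows that $|\widehat J^\pi_\diamond-J^\pi_\diamond|\le\epsilon/2+(1-\widehat J^\pi_1)$. The last term is the discounted exit probability computed in the model.

**Safety and sub-optimality.** Our main theorem improves [1, Theorem 3].

**Theorem 3.** Suppose Assumption 1 holds, together with one of the following:

- **(a)** $\rho_0$ has density at most $L$ on $[0,1]^n$, and (1) holds.
- **(b)** $\rho_0$ is arbitrary, and (1) holds with $\delta/(\ell+1)$ in place of $\delta$.

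Then, with probability at least $1-\delta$, Algorithm 1 has all of these properties.

1. Any returned policy $\hat\pi$ satisfies $J^{\hat\pi}_{1-c_j}[\mathcal U_+]\ge1-\bar c_j$ for all $j$. In particular, it is safe.
2. If the problem has margin $\epsilon$, a policy is returned and $J^{\hat\pi}_r\ge\mathrm{OPT}(\epsilon)-\epsilon$.
3. If the problem has margin $\xi\in[\epsilon,1]$, then $J^{\hat\pi}_r\ge\mathrm{OPT}(0)-2\epsilon/\xi$.

The proof is in Appendices D and E. The algorithm does not need to know $\xi$. Property 3 quantifies the loss from tightening the constraints, which [1] leaves inside its term $\varepsilon_{\mathsf r}$.

An OOD constraint is a special case. Add the cost $c\equiv0$ with threshold $\bar c_g$. Property 1 then gives $\mathbb E\gamma^{\tau_{\mathcal U_+}}\le\bar c_g$. Under the true dynamics, the policy therefore leaves $\mathcal U_+$ by time $H$ with probability at most $\gamma^{-H}\bar c_g$.

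**Practical significance.** For $\zeta\le1$, the bound of [1] needs order $(\Gamma/\epsilon)^{2+(d+n)/\zeta}$ samples. For fixed densities, condition (1) saves a factor $\Gamma(\Gamma/\epsilon)^{n/\zeta}$, up to a logarithm. Solving (1) for $\Gamma\epsilon$ gives the rate in the abstract. With $\zeta=1$ and the dimensions $n=13$, $m=2$ of the sepsis study in [1], the rate improves from $N^{-1/30}$ to $(\log N/N)^{1/17}$. In case (a), constraints can be added after inspecting the data at no statistical cost.

## 4 Lower Bounds

In this section $\mathcal S\times\mathcal A=\mathcal U_{\rm id}=\mathcal U_+=[0,1]^d$ and $h_0=1$. The positive constants $L_0,\epsilon_0,c$ depend only on $(n,m,\zeta)$.

**Theorem 4.** Let $L\ge L_0$, $\gamma\in[1/2,1)$, $f_{\min}\in(0,1]$, $\epsilon\le\epsilon_0$ and $\xi\in[\epsilon,1/10]$. Suppose that one of the following holds:

1. $N\le cN_1\log(\Gamma/\epsilon)$.
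2. $N\le cN_2/\log(1+\Gamma)$.
3. $m\ge3$ and $N\le cN_2\log(\Gamma/\epsilon)$.

Then for every learner there is an instance satisfying Assumption 1, with one constraint, margin $\xi$ and initial density at most $L$, on which the following holds. With probability at least $1/4$, the learner fails to return a safe policy with reward at least $\mathrm{OPT}(0)-2\epsilon/\xi$. This remains true if it may return history-dependent policies.

At a fixed confidence level, (1) is thus optimal up to a constant when $\zeta\le1$, when $\epsilon\le\Gamma^{1-\zeta}$, or when $m\ge3$. In the remaining cases the gap is $O(\log(\Gamma/\epsilon)\log(1+\Gamma))$.

The next result is a continuous counterpart of the lower bound in [11]. It shows that Theorem 3(b) cannot be obtained through uniform evaluation.

**Proposition 5.** Let $\gamma=1/2$ and $f_X\equiv1$. Let $\rho_0$ be the point mass at the center of $\mathcal S$, and let $r$ be the first action coordinate. For every estimator $(\widetilde J^\pi)_{\pi\in\Pi}$ there is a $(\zeta,L_0)$-smooth kernel for which, with probability at least $1/2$,
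$$\sup_\pi|\widetilde J^\pi-J^\pi_r|\ge cN^{-\zeta/(2\zeta+2n+m)}.$$

Both results are proved in Appendix F.

## 5 Conclusion

Guarded safe RL does not require an accurate pointwise estimate of the transition density. Its sample complexity is that of regression on state–action pairs, with the horizon and coverage dependence given by $N_1+N_2$. Exact safety divides the accuracy by the margin, and this loss is unavoidable.

## Appendix A. The Density Assumption

In [1], the joint density $f(s^+,x)$ and the marginal $f_X$ are $\zeta$-Hölder with $\zeta\le1$ and decay exponentially. Moreover, $f_X\ge f_{\min}$ on $\mathcal U_{\rm id}$. We take their domains to be Euclidean spaces or boxes.

Put $\mathcal U_+=\{f_X\ge f_{\min}/16\}$. This set is bounded, so after an affine rescaling it lies in $[0,1]^d$. Choose $h_0$ so that $f_X$ oscillates by at most $f_{\min}/16$ on cubes of side $h_0$. This gives parts 1 and 2 of Assumption 1.

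On $\mathcal U_+$, the density $\mathcal T=f/f_X$ is a quotient of bounded Hölder functions whose denominator is bounded below. This gives part 3, with $L$ determined by the constants in [1].

## Appendix B. Constants and Proof of Theorem 1

In Appendices B–E, $C$ denotes constants that depend only on $(n,m,\zeta,L)$, and not on $c_\star$ or $C_\star$. We choose $c_\star$ small first and $C_\star$ large afterwards.

Put $\iota=\log(\Gamma/(\epsilon_1\delta))$. The choice of $h$ gives $h\le h_0$ and $2^{-\zeta}\epsilon_1/\Gamma\le\eta\le\epsilon_1/\Gamma$. Hence $\log(1/h)\le C\iota$, and a volume argument gives $\log|\mathcal V|\le Ch^{-n}\iota$.

If $\zeta\le1$, then $\Gamma\omega\le1$. Otherwise $\Gamma\omega=L'\Gamma h$. Since $h$ is of order $(\epsilon/\Gamma)^{1/\zeta}$, condition (1) implies
$$k\ge\frac{\Gamma(1+\Gamma\omega)\iota}{\epsilon_1^2},\qquad\text{and so}\qquad\max\Big\{\eta,\ \lambda\omega,\ \frac{\iota}{\lambda k}\Big\}\le\frac{\epsilon_1}\Gamma.\tag{4}$$

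*Proof of Theorem 1.* A block of a cell meeting $\mathcal U_{\rm id}$ has expected count at least $M/2$. By Chernoff's bound, its count is below $M/4$ with probability at most $e^{-M/16}$. A block of a cell not contained in $\mathcal U_+$ has expected count at most $M/8$. Its count reaches $M/4$ with probability at most $e^{-M/24}$. Sum over the $(R/h)^d$ blocks. ∎

By (4), $M\ge8\iota/c_\star^2$, so this failure probability is at most $\delta/3$.

## Appendix C. Proof of Theorem 2

We first pass from block averages to pointwise values. We then bound the loss of the true kernel, derive a one-step error bound, and sum it along trajectories.

**Lemma 1.** Let $z$ be a cell, with a probability measure $\mu_b$ on each block $b\subseteq z$. If $F$ is uniformly within $\alpha$ of a polynomial of degree at most $q$ on $z$, then
$$\sup_z|F|\le2\max_b|\mu_bF|+3\alpha.$$

*Proof.* Let $p$ be the polynomial and $\|p\|=\sup_z|p|$. Markov's polynomial inequality bounds each partial derivative by $2q^2\|p\|/h$. So $p$ oscillates by at most $2dq^2\|p\|/R\le\|p\|/2$ on a block. On a block whose closure contains a maximizer of $|p|$, we get $|\mu_bp|\ge\|p\|/2$. Replacing $p$ by $F$ costs $3\alpha$. ∎

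**Lemma 2.** With probability at least $1-\delta/3$, we have $\mathcal L(\mathcal T)\le C\epsilon_1/\Gamma$.

*Proof.* Fix $u\in\mathcal V$. For each $I$, fix a block $b(I)$ with states in $I$, accepted or not, and a sign $\varsigma_I\in\{-1,0,1\}$. Let $w_i=\varsigma_I$ if $x_i$ is among the first $k$ points in $b(I)$, and $w_i=0$ if there is no such $I$. Then $w_i$ depends only on $x_1,\dots,x_i$.

Put $Z_i=u(s_i^+)-\mathcal Tu(x_i)$. We have $|\lambda Z_i|\le2C_0\lambda\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$. Successive conditioning gives
$$\mathbb E\exp\sum_i\Big(\lambda w_iZ_i-\lambda^2w_i^2\,\mathbb V_{\mathcal T}u(x_i)\Big)\le1.$$

There are $|\mathcal V|(3R^dh^{-m})^{h^{-n}}$ choices of $u$, blocks and signs. By Markov's inequality and a union bound, with probability at least $1-\delta/3$ every choice satisfies
$$\sum_i\Big(w_iZ_i-\lambda w_i^2\,\mathbb V_{\mathcal T}u(x_i)\Big)\le Ch^{-n}\iota/\lambda.$$
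For the choice attaining (2), the left side equals $kh^{-n}\mathcal L(\mathcal T)$. Now use (4). ∎

From now on we work on the events of Theorem 1 and Lemma 2. Then $\mathcal T\in\mathcal P$, so $\mathcal L(\widehat{\mathcal T})\le C\epsilon_1/\Gamma$ as well. Put $\Delta=\widehat{\mathcal T}-\mathcal T$.

**Lemma 3.** Let $v:[0,1]^n\to[0,1]$ be measurable. Let $\nu$ be a sub-probability measure on $\widehat{\mathcal U}$ whose state marginal has density at most $L$. Then
$$\nu|\Delta v|\le C\big(\lambda\,\nu(\mathbb V_{\mathcal T}v)+\epsilon_1/\Gamma\big).$$

*Proof.* Choose $u\in\mathcal V$ within $\eta$ of $\bar v$, and let $P\in\{\mathcal T,\widehat{\mathcal T}\}$.

*Means.* The function $v-\bar v$ is orthogonal to the piecewise polynomials, and $P(\cdot\mid x)$ is within $\eta$ of one. Hence $|Pv-Pu|\le C\eta$.

*Variances.* Let $x,x'$ lie in the same accepted cell, and put $y=Pv(x)$. The projection preserves constants. The oscillation bound therefore gives, for each state cell $I$,
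$$\int_IP(\cdot\mid x')(\bar v-y)^2\le C_0^2\Big(h^{-n}\!\int_IP(\cdot\mid x')\Big)\int_I(v-y)^2\le C_0^2\int_I\big(P(\cdot\mid x)+\omega\big)(v-y)^2.$$
The masses missing from $P(\cdot\mid x)$ and $P(\cdot\mid x')$ differ by at most $\omega$, and $v,\bar v,u$ all vanish there. Summing over $I$ and using $\eta^2\le\omega$, we get
$$\mathbb V_Pu(x')\le C\big(\mathbb V_Pv(x)+\omega\big).\tag{5}$$

*Using the loss.* Let $\psi(I)$ be the sum of the inner maxima in (2) for $\mathcal T$ and $\widehat{\mathcal T}$, at this $u$. Then $h^n\sum_I\psi(I)\le C\epsilon_1/\Gamma$.

On each accepted cell, $\Delta u$ is within $2C_0\eta$ of a polynomial of degree at most $q$. Its average over the points of $D_b$ is $e_b(\mathcal T,u)-e_b(\widehat{\mathcal T},u)$. For $x\in\widehat{\mathcal U}$ with state in $I$, Lemma 1 and (5) give
$$|\Delta v(x)|\le2\psi(I)+C\lambda\big(\mathbb V_{\mathcal T}v(x)+\mathbb V_{\widehat{\mathcal T}}v(x)+\omega\big)+C\eta.$$
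Each state cell has $\nu$-mass at most $Lh^n$. With $A=\nu(\mathbb V_{\mathcal T}v)$ and $\widehat A=\nu(\mathbb V_{\widehat{\mathcal T}}v)$, integration and (4) yield
$$\nu|\Delta v|\le C\lambda(A+\widehat A)+C\epsilon_1/\Gamma.\tag{6}$$

*Removing $\widehat A$.* We have $\widehat A\le A+\nu|\Delta(v^2)|+2\nu|\Delta v|$ and $\mathbb V_P(v^2)\le4\mathbb V_Pv$. Applying (6) to both $v$ and $v^2$ gives $\widehat A\le A+C\lambda(A+\widehat A)+C\epsilon_1/\Gamma$. Since $\lambda\le c_\star$ is small, $\widehat A\le3A+C\epsilon_1/\Gamma$. Substitute this into (6). ∎

*Proof of Theorem 2.* By linearity it suffices to treat a Markov policy $(\pi_t)$. Let $\hat v_t$ be its stopped value in the fitted model from time $t$ onward:
$$\hat v_t(s)=\int\pi_t(da\mid s)\,\mathbf 1_{\widehat{\mathcal U}}(s,a)\,Q_t(s,a),\qquad Q_t=(1-\gamma)\diamond+\gamma\widehat{\mathcal T}\hat v_{t+1}.$$
Under the true dynamics, let $\rho_t$ be the law of $s_t$ restricted to $\{\tau_{\widehat{\mathcal U}}\ge t\}$. Let $\nu_t$ be the law of $x_t$ restricted to $\{\tau_{\widehat{\mathcal U}}>t\}$. Since $\rho_{t+1}=\nu_t\mathcal T$ and $\mathcal T\le L$, every $\nu_t$ satisfies the hypothesis of Lemma 3.

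Telescoping gives
$$\widehat J^\pi_\diamond-J^\pi_\diamond[\widehat{\mathcal U}]=\sum_t\gamma^{t+1}\nu_t(\Delta\hat v_{t+1}).$$
Define the finite sums
$$E=\sum_t\gamma^{t+1}\nu_t|\Delta\hat v_{t+1}|,\qquad W=\sum_t\gamma^{t+1}\nu_t(\mathbb V_{\mathcal T}\hat v_{t+1}).$$
Lemma 3 gives $E\le C\lambda W+C\epsilon_1$.

By convexity, $\rho_t(\hat v_t^2)\le\nu_t(Q_t^2)$ and $Q_t^2\le1-\gamma+\gamma(\mathcal T\hat v_{t+1})^2+2\gamma|\Delta\hat v_{t+1}|$. Therefore
$$\gamma\,\nu_t(\mathbb V_{\mathcal T}\hat v_{t+1})\le1-\gamma+\gamma\rho_{t+1}(\hat v_{t+1}^2)-\rho_t(\hat v_t^2)+2\gamma\,\nu_t|\Delta\hat v_{t+1}|.$$
Multiplying by $\gamma^t$ and summing gives $W\le1+2E$. As $\lambda\le\epsilon_1$ is small, we conclude that
$$\big|\widehat J^\pi_\diamond-J^\pi_\diamond[\widehat{\mathcal U}]\big|\le E\le C\epsilon_1.\tag{7}$$
This is at most $\epsilon/4$ for small $c_\star$. ∎

## Appendix D. Proof of Theorem 3(a)

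Work on the event of Theorem 2. Every feasible point of (3) satisfies
$$1-J^\pi_{c_j}\ge J^\pi_{1-c_j}[\mathcal U_+]\ge J^\pi_{1-c_j}[\widehat{\mathcal U}]\ge1-\bar c_j.$$
This is property 1.

Let $\pi$ be feasible for $\mathrm{OPT}(\epsilon)$. Since $\mathcal U_{\rm id}\subseteq\widehat{\mathcal U}$, it is feasible for (3). Property 2 follows from
$$J^{\hat\pi}_r\ge\widehat J^{\hat\pi}_r-\epsilon/4\ge\widehat J^\pi_r-\epsilon/2\ge J^\pi_r[\mathcal U_{\rm id}]-3\epsilon/4.$$

Finally, mix a policy of margin $\xi$, with weight $\epsilon/\xi$, into any policy feasible for $\mathrm{OPT}(0)$. The mixture has margin $\epsilon$ and loses at most $\epsilon/\xi$ in reward. So $\mathrm{OPT}(\epsilon)\ge\mathrm{OPT}(0)-\epsilon/\xi$, and property 2 implies property 3. ∎

## Appendix E. The First-Step Procedure and Proof of Theorem 3(b)

After one transition the state has a bounded density, so only the first step needs further work. Here $\iota$ is defined with $\delta/(\ell+1)$ in place of $\delta$.

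Condition on $x_1,\dots,x_N$ and on the outcomes indexed by the sets $D_b$. Suppose the events of Theorem 1 and Lemma 2 hold. The reserved outcomes are conditionally independent. Round $t\in\{1,\dots,k\}$ reveals the $t$-th reserved pair $(x_{t,b},s^+_{t,b})$ of each block of $\widehat{\mathcal U}$. Write $\mathbb E_t$ for expectation given the earlier rounds.

For a Markov policy $\sigma$, let $v^\sigma_\diamond(s)$ and $\hat v^\sigma_\diamond(s)$ be its true and fitted values from $s$, both stopped on leaving $\widehat{\mathcal U}$. Applying (7) with initial law $\mathcal T(\cdot\mid x)$ gives
$$|\mathcal T\hat v^\sigma_\diamond(x)-\mathcal Tv^\sigma_\diamond(x)|\le C\epsilon_1\qquad\text{for all }x\in\widehat{\mathcal U},\ \sigma,\ \diamond.\tag{8}$$

**One-round estimates.** Split each cell into *atoms* of side $h^{q+1}$. For $0\le v\le1$, the function $\mathcal Tv$ oscillates by at most $\eta$ on an atom of $\widehat{\mathcal U}$.

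Consider an atom with center $x^\circ$ in an accepted cell $z$. Lemma 1 gives $|p(x^\circ)|\le2\max_{b\subseteq z}|p(x_{t,b})|$ for all polynomials $p$ of degree at most $q$. By the Hahn–Banach theorem, there are weights with $\sum_b|w_{t,b}|\le2$ and $\sum_bw_{t,b}\,p(x_{t,b})=p(x^\circ)$ for all such $p$. They do not depend on the outcomes.

For $x$ in this atom, set $\widetilde{\mathcal T}_tv(x)=\sum_bw_{t,b}\,v(s^+_{t,b})$. On $z$, the function $\mathcal Tv$ is within $\eta$ of a polynomial of degree at most $q$. So, whenever $v$ is determined by the earlier rounds and $0\le v\le1$,
$$|\widetilde{\mathcal T}_tv(x)|\le2,\qquad|\mathbb E_t\widetilde{\mathcal T}_tv(x)-\mathcal Tv(x)|\le4\eta.\tag{9}$$

**The procedure.** Put $\diamond_0=r$. For $j\ge1$, put $\diamond_j=1-c_j$ and $y_j=1-\bar c_j$. Write $U_j(\pi)=J^\pi_{\diamond_j}[\widehat{\mathcal U}]$.

We use exponential weights. With $K$ experts and payoffs in $[-3,3]$, its average regret over $k$ rounds is at most $C\sqrt{\log K/k}$ for every payoff sequence [19, Chapter 2].

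For each target $y_0\in[-1,1]$ that is a multiple of $\epsilon/4$, run $k$ rounds. Maintain weights $\alpha_t$ on $\{0,\dots,\ell\}$. For every state $s$, maintain weights $p_t(\cdot\mid s)$ on the action grid cubes $A\subseteq[0,1]^m$ of side $h^{q+1}$. All weights start uniform. Round $t$ proceeds as follows.

1. Put $F_t=\sum_j\alpha_{t,j}\diamond_j$. Choose a Markov policy $\sigma_t$ that is $\epsilon_1$-optimal for $F_t$ in the stopped fitted model, from every state.
2. Choose $a_t(s,A)\in A$ maximizing $F_t(s,\cdot)$ over $A$ up to $\epsilon_1$.
3. Let $\pi^t$ draw $A\sim p_t(\cdot\mid s_0)$, play $a_t(s_0,A)$, and then follow $\sigma_t$.
4. Reveal the round's outcomes. With $x=(s,a_t(s,A))$, set
$$g_{t,j}(s,A)=\mathbf 1_{\widehat{\mathcal U}}(x)\big[(1-\gamma)\diamond_j(x)+\gamma\widetilde{\mathcal T}_t\hat v^{\sigma_t}_{\diamond_j}(x)\big],$$
$$G_{t,j}=\int\rho_0(ds)\sum_Ap_t(A\mid s)\,g_{t,j}(s,A).$$
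5. Update $p_t(\cdot\mid s)$ with gains $\langle\alpha_t,g_t(s,A)\rangle$. Update $\alpha_t$ with losses $G_{t,j}-y_j$.

Let $\bar\pi$ be the uniform mixture of the $\pi^t$, and let $\bar G_j=k^{-1}\sum_tG_{t,j}$. Accept the target if $\min_j(\bar G_j-y_j)\ge\epsilon/4$. Return $\bar\pi$ for the largest accepted target, and abstain if there is none.

**Concentration.** Put $v_t=\hat v^{\sigma_t}_{F_t}$. Both $v_t$ and $\pi^t$ are determined before round $t$. By (8) and (9), $|\mathbb E_tG_{t,j}-U_j(\pi^t)|\le C\epsilon_1$.

We have $k\ge\iota/\epsilon_1^2$, and the logarithms of the numbers of targets, atoms and indices $j$ are at most $C\iota$. Apply Azuma's inequality, (9) and a union bound. With probability at least $1-\delta/3$, for all targets, all $j$ and all $x\in\widehat{\mathcal U}$,
$$|\bar G_j-U_j(\bar\pi)|\le C\epsilon_1,\qquad\Big|\frac1k\sum_t\big(\widetilde{\mathcal T}_tv_t-\mathcal Tv_t\big)(x)\Big|\le C\epsilon_1.\tag{10}$$
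All average regrets are also at most $C\epsilon_1$.

**Comparison with any policy.** Let $\pi$ be Markov, with first rule $\pi_0$ and continuation $\sigma$. By step 1 and (8), $\mathcal Tv_t\ge\mathcal Tv^\sigma_{F_t}-C\epsilon_1$ on $\widehat{\mathcal U}$.

If $x=(s,a)\in\widehat{\mathcal U}$ and $a\in A$, then $x$ and $(s,a_t(s,A))$ lie in the same atom. Step 2 and (10) therefore give
$$\max_A\frac1k\sum_t\langle\alpha_t,g_t(s,A)\rangle\ge\frac1k\sum_t\mathbf 1_{\widehat{\mathcal U}}(x)\big[(1-\gamma)F_t(x)+\gamma\mathcal Tv^\sigma_{F_t}(x)\big]-C\epsilon_1.$$
This also holds for $x\notin\widehat{\mathcal U}$. Indeed, either no action is accepted at $s$ and the left side is zero, or the inequality at an accepted action bounds it below by $-C\epsilon_1$.

Integrate against $\rho_0(ds)\pi_0(da\mid s)$ and use the regret bound at each state:
$$\frac1k\sum_t\langle\alpha_t,G_t\rangle\ge\frac1k\sum_t\langle\alpha_t,U(\pi)\rangle-C\epsilon_1.$$
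By linearity this holds for all $\pi\in\Pi$. The regret bound for $\alpha_t$ now yields
$$\min_j(\bar G_j-y_j)\ge\min_j\big(U_j(\pi)-y_j\big)-C\epsilon_1.\tag{11}$$

**Completing the proof.** Choose $c_\star$ so that the errors in (10) and (11) are at most $\epsilon/4$. For an accepted target, (10) gives $U_j(\bar\pi)\ge y_j$ for all $j\ge0$. This proves property 1.

Let $\pi$ be feasible for $\mathrm{OPT}(\epsilon)$. Some target lies in $[U_0(\pi)-3\epsilon/4,\,U_0(\pi)-\epsilon/2]$, and (11) shows that it is accepted. The returned policy thus has reward at least $U_0(\pi)-3\epsilon/4\ge J^\pi_r[\mathcal U_{\rm id}]-\epsilon$. This proves property 2, and property 3 follows as in Appendix D. ∎

## Appendix F. Proofs of the Lower Bounds

The symbols $h$ and $\eta$ are redefined here, and constants depend only on $(n,m,\zeta)$. Fix an even smooth $\varphi:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$, with $\varphi(0)=1$. For a cube $Q$ of side $h$ and center $y$, put $\varphi_Q(u)=\prod_i\varphi((u^{(i)}-y^{(i)})/h)$.

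We use Fano's inequality in the following form [21, Chapter 2]. If $K$ laws each have KL divergence at most $D$ from a common law, any test identifies a uniformly chosen one with probability at most $(D+\log2)/\log K$.

### F.1 Proof of Theorem 4

**Dynamics.** Let $S_1=\{s^{(1)}\le1/4\}$ and $S_2=\{s^{(1)}\ge3/4\}$. Fix smooth probability densities $\mu_1,\mu_2$ supported in these sets, with $\mu_1>0$ on $\{s^{(1)}\le1/8\}$. Fix a smooth $\chi:\mathcal S\to[0,1]$ equal to 0 on $S_1$ and 1 on $S_2$. Take $\rho_0=\mu_1$ and $f_X(s,a)=f_{\min}+(1-f_{\min})\mu_2(s)$.

Let $1/h$ be a multiple of 16, and let $I$ range over the state cells in $S_1$. Put $w_I=\int\mu_1\varphi_I$ and $w=\sum_Iw_I$. Then $w\ge w_0$ for a constant $w_0>0$ independent of $h$.

Set $\eta=1000\epsilon/(w_0\Gamma)$, and take the smallest admissible $h$ with $h^\zeta\ge\eta$. For small $\epsilon_0$, this $h$ exists, $h\le2\eta^{1/\zeta}$, and $\eta\le(1-\gamma)/2$.

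We use a function $\beta:\mathcal A\to[0,1/4]$ and disjoint cubes $A_1,\dots,A_K$ of side $h$ centered at zeros of $\beta$. The table gives the choice for each case of the theorem. Its last column bounds
$$B=\max_j\int_{A_j\cap\mathcal A}\frac{da}{1-\gamma+\beta(a)}.$$

| Case | $\beta(a)$ | Centers | $K$ | Bound on $B$ |
|---|---|---|---|---|
| 1 | $0$ | centers of all action cells | $h^{-m}$ | $\Gamma h^m$ |
| 2 | $a^{(1)}(1-a^{(1)})$ | $(0,\dots,0)$ and $(1,\dots,1)$ | $2$ | $2h^{m-1}\log(1+\Gamma)$ |
| 3 | $(a^{(1)}+a^{(2)})/8$ | $(0,0,y)$, with $y$ a cell center in $[0,1]^{m-2}$ | $h^{2-m}$ | $6h^{m-1}$ |

For hidden indices $j_I\in\{1,\dots,K\}$, define
$$p(s,a)=\chi(s)+(1-\chi(s))\big(1-\gamma+\beta(a)\big)-\eta\sum_I\varphi_I(s)\varphi_{A_{j_I}}(a),$$
$$\mathcal T(\cdot\mid x)=(1-p(x))\mu_1+p(x)\mu_2.$$
The bumps have disjoint supports and $\eta\le h^\zeta$, so $\mathcal T$ is $(\zeta,L_0)$-smooth. Assumption 1 holds. The process starts in $S_1$ and is eventually absorbed in $S_2$.

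**Time spent in $S_1$.** Let $\theta(\pi)=J^\pi_{1-\chi}$. Play the center of $A_{j_I}$ in each cell $I$. This leaves $S_1$ with probability $p^*=1-\gamma-\eta w$ per step, and attains
$$\theta^*=\frac{1-\gamma}{1-\gamma+\gamma p^*}\in\Big[\frac12,\frac45\Big].$$

Now fix any history-dependent policy. Let $\mathbb E_0$ denote expectation when it is fed independent states with law $\mu_1$. This law does not depend on the hidden indices. Define
$$\tilde p(x)=1-\gamma-\eta\sum_I\varphi_I(s)\mathbf 1\{a\in A_{j_I}\},\qquad e(x)=\sum_I\varphi_I(s)\mathbf 1\{a\notin A_{j_I}\}.$$
On $S_1$ we have $\tilde p\le\min\{p,1-\gamma\}$. Hence $Y_t=\prod_{i<t}(1-\tilde p(x_i))$ satisfies $Y_t\ge\gamma^t$, and $\theta(\pi)\le(1-\gamma)\sum_t\gamma^t\mathbb E_0Y_t$.

Since $s_t$ is independent of $Y_t$,
$$\mathbb E_0Y_{t+1}=(1-p^*)\mathbb E_0Y_t-\eta\,\mathbb E_0[Y_te(x_t)]\le(1-p^*)\mathbb E_0Y_t-\eta\gamma^t\mathbb E_0e(x_t).$$
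Multiply by $(1-\gamma)\gamma^{t+1}$ and sum. This gives
$$\theta^*-\theta(\pi)\ge\gamma\theta^*\eta\sum_t\gamma^{2t}\mathbb E_0e(x_t)\ge\frac{\Gamma\eta w}6Z,\tag{12}$$
where
$$Z=\frac{1-\gamma^2}{w}\sum_t\gamma^{2t}\mathbb E_0e(x_t)\in[0,1].$$

**Testing.** Draw the hidden indices independently and uniformly, and let $\pi$ be the learner's output. An abstention is already a failure, so we may assign it an arbitrary policy.

For $w_I>0$, form a test for $j_I$ as follows. Draw $t$ with probability $(1-\gamma^2)\gamma^{2t}$. Draw $x_t$ from its $\mathbb E_0$-law, reweighted by $\varphi_I(s_t)/w_I$. Report the cube containing $a_t$, and count an error if there is none. Given the output policy and the indices, $Z$ is the average error probability of these tests, with weights $w_I/w$.

Fix all indices except $j_I$, and compare with the kernel that has no bump over $I$. We have $\mathrm{KL}(\mathrm{Ber}(u)\|\mathrm{Ber}(v))\le(u-v)^2/(v(1-v))$ and $1-\gamma+\beta\le3/4$. So the divergence between the data laws is at most
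$$D=4Nf_{\min}\eta^2h^nB.$$

In cases 1 and 3, $D$ is at most $CN/N_1$ and $CN/N_2$, respectively. Also $K\ge16$ and $\log K\ge\log(\Gamma/\epsilon)/C$. For small $c$ we get $D\le\frac14\log K$, and Fano's inequality gives error probability at least $1/2$.

In case 2, $D\le CN\log(1+\Gamma)/N_2\le1/32$. By Pinsker's inequality, the two data laws are within $1/4$ in total variation. The error probability is then at least $3/8$.

Thus $\mathbb EZ\ge3/8$ in every case, which implies $\Pr(Z\ge1/8)\ge2/7$. By (12), for some fixed choice of indices,
$$\Pr\big(\theta^*-\theta(\pi)>20\epsilon\big)\ge2/7.\tag{13}$$

**Reward and constraint.** Put $\kappa=\xi/(1-\theta^*)\le5\xi\le1/2$, and define
$$r=\chi(s)\,a^{(1)},\qquad c_1=\chi/2+\kappa r,\qquad\bar c_1=(1-\theta^*)/2+\xi.$$
None of these depends on the hidden indices.

Consider a policy attaining $\theta^*$. If it plays $a^{(1)}=0$ in $S_2$, it has margin $\xi$. If it plays $a^{(1)}=1$ there, it is safe with reward $1-\theta^*$. Hence $\mathrm{OPT}(0)\ge1-\theta^*$.

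Every safe policy satisfies $(1-\theta(\pi))/2+\kappa J^\pi_r\le\bar c_1$, and so
$$J^\pi_r\le1-\theta^*-\frac{\theta^*-\theta(\pi)}{2\kappa}\le\mathrm{OPT}(0)-\frac{\theta^*-\theta(\pi)}{10\xi}.$$
On the event in (13), the output is either unsafe or more than $2\epsilon/\xi$ below $\mathrm{OPT}(0)$. ∎

### F.2 Proof of Proposition 5

Let $x^\circ=(s^\circ,a^\circ)$ be the center of $[0,1]^d$, and let $Q$ be the cube of side $h$ around it. For a state cell $I$ with center $y_I$, put $\psi_I(s)=\varphi_I(s)(s^{(1)}-y_I^{(1)})/h$. This function has integral zero, and $|\psi_I|\le1/2$. For $z\in\{0,1\}^{h^{-n}}$, define the $(\zeta,L_0)$-smooth kernel
$$\mathcal T_z(s^+\mid x)=1+h^\zeta\varphi_Q(x)\sum_Iz_I\psi_I(s^+).$$

For a Borel set $E\subseteq\mathcal S$, let $\pi_E$ play $a^\circ$ at $s^\circ$, play $(1,\dots,1)$ on the rest of $E$, and play $0$ elsewhere. From time 2 onward the states are uniform. Therefore
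$$J^{\pi_E}_r=\tfrac14+\tfrac14\mathcal T_z(E\mid x^\circ)+\tfrac14|E|.$$

The Varshamov–Gilbert bound [21, Lemma 2.9] gives, for $h^{-n}\ge8$, at least $2^{h^{-n}/8}$ vectors with pairwise Hamming distance at least $h^{-n}/8$. Their value maps $E\mapsto J_r^{\pi_E}$ are separated by $h^\zeta/C$ in the supremum norm. An estimator with error below half this separation identifies $z$.

Each data law has divergence at most $Nh^{d+2\zeta}$ from the law with $z=0$. Take $1/h=\lceil C'N^{1/(2\zeta+d+n)}\rceil$ with $C'$ large. Fano's inequality then bounds the probability of identifying $z$ by $1/2$. ∎

## Appendix G. Limitations

The guarantees are statistical, and we report no clinical experiments. The smoothness parameters must be known, and the constants can grow exponentially with the dimension. We do not claim an efficient way to minimize (2) for $\zeta>1$, or to plan with arbitrary measurable rewards. A logarithmic gap remains when $\zeta>1$, $m\le2$ and $\epsilon>\Gamma^{1-\zeta}$. We have not shown that the term $\log(\ell+1)$ in Theorem 3(b) is necessary.
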